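# Pseudorandom travel times in the inverse shortest paths problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many travel times must be measured in a network, the routes being unknown, before the others can be computed. With unlimited computing time and weights of bounded precision, a number proportional to the number of arcs determines most of them. We prove that polynomial time methods may be unable to use this redundancy at all, assuming that pseudorandom functions of logarithmic depth exist (as they do if factoring Blum integers is hard). For every $\varepsilon>0$, a network with $n^{1+\varepsilon}$ arcs can have an $n\times n$ table of travel times in which no entry can be predicted from all the others. The same holds for $L^{4-\varepsilon}$ travel times across a three-dimensional medium with $L^3$ cells and two arbitrarily close velocities, with exact data for paths on a grid and interval data for Euclidean rays. For planar networks, in contrast, we give a polynomial time algorithm that predicts most travel times to any fixed relative accuracy from a number of random observations that is linear in $n$ up to logarithmic factors.

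**Keywords:** computational complexity, shortest paths, inverse problems, tomography, pseudorandom functions.

## 1 Introduction

The arc weights of a shortest paths model can seldom be measured directly, and must be inferred from observed journeys. Burton and Toint [7] showed that this inverse problem is convex when the routes are observed. Burton, Pulleyblank and Toint [6] considered the case where only bounds on the travel times are known, and proved that finding the admissible weights closest to an *a priori* estimate is NP-hard. Other variants are shown to be NP-hard in [9, 12, 14].

These results say that weights for a prescribed network are hard to find in the worst case. They leave open the main hope of the practitioner, which is that the problem becomes easy when the observations greatly outnumber the unknowns. They also allow the possibility of predicting travel times with some other model, without recovering the weights. Two applications, both taken from [6], show why this matters.

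In seismic tomography, a cube divided into $L^3$ cells has about $L^2$ positions for stations on its surface, and hence about $L^4$ measurable travel times. The data are therefore highly redundant. When the problem is linearised around a homogeneous medium, John's equation [15] describes this redundancy explicitly. One would like a usable counterpart for rays that bend.

In traffic modelling, a sparse network connecting $n$ zones has about $n$ arcs but $n^2$ origin-destination pairs. One observes the duration of some journeys and wishes to estimate the rest [5], ideally from not many more than $n$ observations.

We show that both hopes fail in general, under a standard cryptographic assumption. The travel times between $L^{2-\varepsilon}$ sources and as many receivers can be indistinguishable, in polynomial time, from a table with an independent coin toss in every entry. So can the whole $n\times n$ table of a network with $n^{1+\varepsilon}$ arcs. An efficient method must then measure essentially every entry that it wants to know, and both exponents are best possible up to $\varepsilon$. In directed networks, even prediction within an arbitrarily large factor is impossible. We also show that planarity restores approximate prediction from nearly linear data.

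The lower bounds rest on an unconditional theorem. Any Boolean function of an origin and a destination that has a short and narrow branching program is, up to a known quadratic term, the travel time table of a network of nearly linear size.

Several ingredients are borrowed. The use of strict convexity to keep many shortest paths apart in a sparse graph goes back to Behrend [4], and was developed by Hesse [13] and by Abboud and Bodwin [1]. Our network is closest to that of Kosowski, Uznański and Zuzic [18], who use quadratic weights and change one coordinate at a time. What we add is that such a path can reread its two endpoints as often as needed, and can thus carry out a computation. Cryptographic obstacles to learning are classical [16], as is the distinction between the sample sizes needed with and without a time limit [10]. Our spatial layout is a monotone version of that of Kolmogorov and Barzdin [17]. The planar algorithm combines the separators of Thorup [21] with the matrix completion method analysed in [20]. The exact realisation of complete planar boundary data, a different question, is studied in [8].

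Section 2 states the problem and the assumption. Section 3 proves the lower bounds, first for sparse networks and then for three-dimensional media. Section 4 presents the planar algorithm, and Section 5 concludes.

## 2 The problem

Consider a network with $m$ arcs and unknown nonnegative weights $w$, in which some nodes are origins and some are destinations. Let $\mathrm{cost}_w(s,t)$ be the cost of a shortest path from $s$ to $t$. To *observe* the pair $(s,t)$ is to learn bounds

$$l(s,t)\le \mathrm{cost}_w(s,t)\le u(s,t), \tag{1}$$

which are fixed in advance for each pair. The observation is *exact* if $l=u$. Weights *fit* a pair if they satisfy (1). The inverse problem is to find weights that fit the observed pairs. The *prediction problem* is to estimate the cost of an unobserved pair, by any means.

Two standard arguments show how few observations ought to be needed. Suppose that $K$ pairs are drawn independently from an arbitrary distribution, and that a further test pair is drawn from the same distribution.

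**Proposition 1**

*(a) Suppose that $w$ belongs to a finite set $\mathcal W$. With probability at least $1-|\mathcal W|e^{-\delta K}$, every element of $\mathcal W$ that fits the $K$ observations fits the test pair with probability at least $1-\delta$.*

*(b) If the observations are exact and a shortest path is known for every pair, linear algebra gives the cost of the test pair with probability at least $1-m/(K+1)$.*

**Proof.** An element of $\mathcal W$ that fails with probability more than $\delta$ fits all the observations with probability at most $e^{-\delta K}$. This gives (a). Among the incidence vectors of the $K+1$ paths, at most $m$ lie outside the span of the others, and (b) follows by symmetry. □

Thus $O(m/\delta)$ observations suffice when each weight has two possible values. By (b), any computational difficulty with exact data is due to the paths being unknown.

We call an algorithm *efficient* if it runs in randomised polynomial time, and a quantity *negligible* if it decreases faster than every inverse polynomial. Our assumption is the following.

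**Assumption A.** *There is an efficient procedure which, given $k$ in unary, produces a random Boolean circuit of fan-in two and depth $O(\log k)$, computing a function $F:\{0,1\}^k\to\{0,1\}$, such that no efficient algorithm with oracle access distinguishes $F$ from a uniformly random function with non-negligible advantage.*

Naor and Reingold [19] proved that Assumption A holds if factoring Blum integers is hard, and also if the decisional Diffie–Hellman problem is hard.

All our instances are indexed by $k$, and their size parameter $n\ge k$ is polynomially bounded in $k$. A random table $b\in\{0,1\}^{n\times n}$ is *pseudorandom* if no efficient algorithm, given the whole table, distinguishes it from a uniformly random one with non-negligible advantage.

**Lemma 2** *Let $c=c_0+\gamma b$, where $b$ is pseudorandom, and where the rational table $c_0\ge0$ and the rational number $\gamma\ge1$ are computable from $k$ in time polynomial in $k$.*

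*(a) Suppose that an efficient algorithm reads entries of $c$ of its choice, and then estimates an entry that it has not read. Its error is less than $\gamma/2$ with probability at most $1/2$ plus a negligible quantity. If it is instead given $K$ uniformly random entries and a uniformly random test pair, its error is at least $\gamma/2$ with probability at least $\frac12(1-K/n^2)$ minus a negligible quantity.*

*(b) Suppose also that $c_0$ and $\gamma$ are polynomially bounded. An efficient algorithm that is given all of $c$ has negligible probability of finding a weighted network, of any shape, with at most $n^2/\log^2 n$ arcs, that reproduces 51% of the entries to within $\gamma/3$.*

**Proof.** In each case, the success of the algorithm can be tested efficiently from $b$. It is therefore enough to prove the claims when $b$ is uniformly random. Part (a) is then clear, because an unread bit is independent of those that were read.

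For (b), let $\hat c$ be the largest entry of $c_0$ plus $2\gamma$. In a successful network, truncate the weights at $\hat c$ and round them up to multiples of $\gamma/(10n^2)$. The entries that were reproduced to within $\gamma/3$ are still reproduced with error less than $\gamma/2$, which determines their bits. There are only $n^{O(n^2/\log^2n)}=2^{o(n^2)}$ rounded networks. By Hoeffding's inequality, each of them gives 51% of the bits correctly with probability $e^{-\Omega(n^2)}$. A union bound completes the proof. □

## 3 The complexity of the problem

### 3.1 A branching program as a shortest path calculation

Let $q\ge2$ and $d,T,\omega\ge1$ be integers. We label the origins, and also the destinations, by the $n=q^d$ vectors of $\{0,\dots,q-1\}^d$.

A *program of width $\omega$ with $T$ sweeps* computes a bit $F(s,t)$ as follows. It has a state $\sigma\in\{1,\dots,\omega\}$, initially 1. For $i=0,\dots,T-1$, and for $j=1,\dots,d$ within each $i$, it replaces $\sigma$ by $\psi_{ij}(\sigma,s_j,t_j)$. It finally returns a bit $\mathrm{out}(\sigma)$. The maps $\psi_{ij}$ and $\mathrm{out}$ are arbitrary. We set

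$$H=Td+1,\qquad M=Tdq^2,\qquad U=(H+1)M .$$

**Theorem 3** *There is a directed graph $G$ with layers $V_0,\dots,V_H$, whose arcs join consecutive layers, and there are integer weights $\bar w$ with $M\le\bar w<2M$, with the following properties. Each layer has at most $\omega T^dn$ nodes, and all in-degrees and out-degrees are at most $2\omega q$. The origins lie in $V_0$, the destinations lie in $V_H$, and*

$$\mathrm{cost}_{\bar w}(s,t)=HM+T\|s-t\|_2^2. \tag{2}$$

*For every program of width $\omega$ with $T$ sweeps, there is a vector $z\in\{0,1\}^m$ such that, for all $s$ and $t$,*

$$\mathrm{cost}_{\bar w+z}(s,t)=\mathrm{cost}_{\bar w}(s,t)+F(s,t)\le U. \tag{3}$$

*The cost (3) is attained on a path that is also shortest for $\bar w$. Both formulae remain true if the directions of the arcs are ignored. The pair $(G,\bar w)$ does not depend on the program, and $G$, $\bar w$ and $z$ can be constructed in time polynomial in the size of $G$.*

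**Proof.** The nodes of each of the layers $V_0,\dots,V_{H-1}$ are the pairs $(x,\sigma)$, where $x\in\{0,\dots,T(q-1)\}^d$ and $\sigma$ is a state. The origin $s$ is the node $(Ts,1)$ of $V_0$. The layer $V_H$ consists of the destinations.

The arcs from $V_{id+j-1}$ to $V_{id+j}$ represent step $(i,j)$. For all $a,b\in\{0,\dots,q-1\}$, all $x$ with

$$x_j=Ta+i(b-a), \tag{4}$$

and all states $\sigma,\sigma'$, there is an arc from $(x,\sigma)$ to $(x+(b-a)e_j,\sigma')$. Its weight $\bar w$ is $M+(b-a)^2$. Its component of $z$ is 0 if $\sigma'=\psi_{ij}(\sigma,a,b)$, and 1 otherwise.

The new $j$-th coordinate is $(T-i-1)a+(i+1)b$, which lies in the allowed range. By (4), either endpoint of the arc together with the *increment* $b-a$ determines $a$ and $b$. As there are fewer than $2q$ increments, the degree bounds follow.

Finally, each node $(Tt,\sigma)$ of $V_{H-1}$ is joined to the destination $t$ by an arc with $\bar w=M$ and $z=\mathrm{out}(\sigma)$.

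Consider a directed path from $s$ to $t$, and let $v_{ij}$ be its increment at step $(i,j)$. Since $\sum_i v_{ij}=T(t_j-s_j)$, its weight for $\bar w$ is

$$HM+\sum_{i,j}v_{ij}^2=HM+T\|s-t\|_2^2+\sum_{i,j}\bigl(v_{ij}-(t_j-s_j)\bigr)^2. \tag{5}$$

Call the path *straight* if the last sum vanishes. A straight path exists for every sequence of states, which proves (2).

On a straight path, $x_j=Ts_j+i(t_j-s_j)$ before step $(i,j)$, so (4) forces $(a,b)=(s_j,t_j)$. Exactly one straight path therefore follows the transitions of the program, and its weight for $\bar w+z$ exceeds (2) by $F(s,t)$. Every other straight path contains an arc with $z=1$. Every path that is not straight exceeds (2) by at least 1, by (5). This proves the equality in (3), and the inequality follows from $Td(q-1)^2+1\le M$.

A walk from $V_0$ to $V_H$ that uses an arc backwards has at least $H+2$ arcs. Its weight exceeds $U$, so ignoring the directions changes nothing. □

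### 3.2 Sparse networks

We now fix the parameters for the rest of Section 3. By Barrington's theorem [2], a circuit of fan-in two and depth $h$ can be converted into a branching program of width 5 with at most $4^h$ instructions, each reading one input bit. The conversion takes time polynomial in $4^h$. We apply it to the circuit of Assumption A, and let $T$ be a fixed positive power of $k$ that bounds the number of instructions.

Let $d\ge2$ be a constant, and let $q$ be the least power of two with $q\ge T^d$. For large $k$, the pair $(s,t)$ has at most $k$ bits. Padding it with zeros, we define

$$b(s,t)=F(s,t).$$

The whole table can be read with $n^2=k^{O(1)}$ oracle calls, so $b$ is pseudorandom. Executing one instruction per sweep gives a program of width 5 with $T$ sweeps. In Theorem 3 we then have

$$H=O(q),\qquad U=O(q^3),\qquad |V_i|=O(qn),\qquad m=O(q^3n), \tag{6}$$

where $q=n^{1/d}$ and the constants depend on $d$.

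**Theorem 4** *Let Assumption A hold and let $\varepsilon>0$. For infinitely many $n$, there is a network with $n$ origins, $n$ destinations and at most $n^{1+\varepsilon}$ arcs, with known polynomially bounded integer weights $\bar w$ and efficiently generated random weights $w\in\bar w+\{0,1\}^m$, such that $\mathrm{cost}_w-\mathrm{cost}_{\bar w}$ is a pseudorandom $n\times n$ table of bits. The network may be taken directed or undirected.*

*Consequently, $O(n^{1+\varepsilon})$ uniformly random exact observations determine 99% of the table with high probability, while both conclusions of Lemma 2 hold with $\gamma=1$.*

**Proof.** Take $d>3/\varepsilon$ and $w=\bar w+z$, and apply Theorem 3, (6), Proposition 1 and Lemma 2. □

For the problem of [6] with lower and upper bounds, this gives feasible instances on which no efficient algorithm can fit even 51% of the pairs. This remains so if the algorithm ignores the objective and builds a different network with as many as $n^2/\log^2n$ arcs.

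The theorem also applies to the problem of realising a metric on $N$ points by a weighted graph with as few edges as possible, additional nodes being allowed (see [11]). The complete graph is always within a factor $N/2$ of the optimum, and this is essentially the best possible guarantee.

**Corollary 5** *Under Assumption A, no efficient algorithm finds a realisation within a factor $N^{1-\varepsilon}$ of the fewest edges, for any $\varepsilon>0$.*

**Proof.** Take the undirected network of Theorem 4 with $\varepsilon/2$ in place of $\varepsilon$. Attach a new terminal to each origin and each destination by an edge of length $2U$. Join all the origin terminals to one new node, and all the destination terminals to another, by edges of length $U$.

Two terminals of the same kind are then at distance $2U$, and the other distances are $4U+\mathrm{cost}_w(s,t)$. This metric on $N=2n$ points can be computed from the table and has a realisation with $O(n^{1+\varepsilon/2})$ edges. The algorithm would find one with $O(n^{2-\varepsilon/2})$ edges, contradicting Lemma 2(b). □

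In Theorem 4 the unpredictable part of a travel time is relatively small. In a directed network it can be made dominant.

**Theorem 6** *Let Assumption A hold, let $\varepsilon>0$, and let $\Lambda=\Lambda(n)\ge2$ be an integer computable in time polynomial in $n$. For infinitely many $n$, there is a directed network with at most $n^{1+\varepsilon}$ nodes and arcs, with $n^2$ designated pairs and efficiently generated random weights, such that each designated pair has cost $H$ or $\Lambda H$, and the table recording which is pseudorandom. Lemma 2(a) thus also holds for prediction within any factor smaller than $\sqrt\Lambda$.*

**Proof.** Take the nodes $(v,c)$, for $v$ in $G$ and $c\in\{0,\dots,U\}$. For each arc $a=(v,v')$, join $(v,c)$ to $(v',c+\bar w_a)$ whenever the latter exists, by an arc of weight $1+(\Lambda-1)Hz_a$. Designate the pairs formed by $(s,0)$ and $(t,\mathrm{cost}_{\bar w}(s,t))$.

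The paths joining such a pair correspond to the paths of $G$ from $s$ to $t$ that are shortest for $\bar w$. By Theorem 3, the least sum of $z$ along these paths is $b(s,t)$. The cost of the pair is therefore $H+(\Lambda-1)Hb(s,t)$. By (6), the network has size $O(q^6n)$, and we take $d>6/\varepsilon$. □

### 3.3 Laying out the network in space

Our next aim is to realise $G$ inside an almost homogeneous medium. Detours are expensive in such a medium, so all the routes between two stations must have the same geometric length. We call a path in the lattice $\mathbf Z^3$ *increasing* if each of its steps is $e_1$, $e_2$ or $e_3$.

**Lemma 7** *Let $G$ be a layered directed graph with layers $V_0,\dots,V_H$ of at most $N$ nodes, and with in-degrees and out-degrees at most $\Delta$. Let $W$ be the least multiple of $\Delta$ with $W^2\ge N\Delta$. One can construct in polynomial time a lattice subgraph $C_v$ (a cluster) for each node $v$, a lattice edge (a link) for each arc, and a vertex $p(v)\in C_v$ for each $v\in V_0\cup V_H$, with the following properties.*

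1. *The clusters are vertex-disjoint, and each is a union of $O(\Delta)$ segments. The links are distinct, and the link of an arc $(v,v')$ joins $C_v$ to $C_{v'}$.*
2. *Each directed path from $s\in V_0$ to $t\in V_H$ gives an increasing path from $p(s)$ to $p(t)$, made of cluster edges and of the links of its arcs.*
3. *The whole layout lies on increasing paths of a common length $\tau^*$, with $12W\le\tau^*=O(HW)$, that start at points $(x,y,-x-y)$ with $0\le x,y\le2W$. The points $p(v)$ are first vertices of these paths for $v\in V_0$, and last vertices for $v\in V_H$.*

**Proof.** We move $W^2$ tokens in $\mathbf Z^2$. At each time step, a token moves right, moves up or waits. Representing the position $(x,y)$ at time $\tau$ by $(x,y,\tau-x-y)$ turns each trajectory into an increasing path. Two such paths meet only if their tokens are at the same place at the same time.

A *standard position* is a translate of the array $\{(2i,2j):0\le i,j<W\}$. The tokens start on this array.

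*Permuting.* Given a permutation $\pi_j$ for each row $j$, let token $(i,j)$ move right $2(W+\pi_j(i)-i)$ times, move up once, and wait until $4W$ steps have elapsed. Tokens that are still on their original line have all moved equally far. Tokens that have left the same line have different abscissae. There is thus no collision, and we reach a standard position in which the rows have been permuted. Columns are treated in the same way.

By König's edge colouring theorem, every permutation of a square array is a product of permutations within rows, within columns, and within rows again. Any permutation can therefore be performed in $12W$ steps, with $O(1)$ turns per token.

*Gathering.* Divide each row into blocks of $\Delta$ consecutive tokens. During $2(\Delta-1)$ steps, each token moves right to the last site of its block and waits there. During the next $2(\Delta-1)$ steps, token number $i=0,\dots,\Delta-1$ of the block moves right $2i$ times and then waits. All the tokens of a block meet, tokens of different blocks do not, and the final position is standard.

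*Assembling.* We use one period of time for each layer. During this period, each node $v$ of the layer owns $\Delta$ tokens. We permute the tokens so that those of each node form a block, and then gather them. The cluster $C_v$ is the union of the trajectories of the tokens of $v$ during the period.

Consecutive periods are separated by one waiting step. Each arc $(v,v')$ is assigned its own token of $v$. This token passes to $v'$, and its waiting step is the link of the arc. The nodes of the new layer are completed to $\Delta$ tokens with unassigned tokens. All other parts of the trajectories are erased.

For $v\in V_0$, let $p(v)$ be the initial point of one of its tokens. For $v\in V_H$, let it be the final point of one of its tokens. Properties 1 and 3 hold by construction. Property 2 holds because a path can change tokens at the meeting point of each cluster. □

### 3.4 Three-dimensional media

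Fix a rational number $\eta\in(0,1]$. A *two-phase medium* in a cube of integer side $L$ is understood in either of two ways.

- In the *grid model*, each edge of the unit lattice has weight $1$ or $1+\eta$, and waves follow shortest lattice paths.
- In the *ray model*, each unit cell has slowness $1$ or $1+\eta$, the smaller value applying on common boundaries. The travel time is the infimum of the integral of the slowness over all rectifiable curves, with respect to Euclidean length.

In both models there are $2^{O(L^3)}$ media. We write $\mathrm{time}(s,t)$ for the travel time.

**Theorem 8** *Let Assumption A hold, and fix $\varepsilon>0$, $\eta$ and one of the two models. For infinitely many $L$, there are $n\ge L^{2-\varepsilon}$ sources on one face of the cube and $n$ receivers on the opposite face, a known table $c_0$, a number $\gamma\in[1,L^\varepsilon]$, and an efficiently generated random two-phase medium, such that the following holds with a pseudorandom table $b$. In the grid model,*

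$$\mathrm{time}(s,t)=c_0(s,t)+\gamma\,b(s,t). \tag{7}$$

*In the ray model,*

$$c_0(s,t)+\gamma\, b(s,t)-\gamma/10\ \le\ \mathrm{time}(s,t)\ \le\ c_0(s,t)+\gamma\, b(s,t). \tag{8}$$

*Suppose that observing a pair reveals (7) or the interval (8). With high probability, every two-phase medium that fits $O(L^3)$ uniformly random observations then fits 99% of the pairs. Yet an efficient algorithm that observes all pairs but one predicts the remaining time to within $\gamma/3$ with probability at most $1/2$ plus a negligible quantity.*

**Proof.** Apply Lemma 7 to the network of Section 3.2, with $\Delta=10q$, and let $w=\bar w+z$. We proceed in four steps.

*1. The geometry.* We choose a norm $\|\cdot\|$, an invertible integer matrix $A$ and a linear form $\varphi$ such that

$$\varphi(Ae_i)=\|Ae_i\|\quad(i=1,2,3),\qquad \varphi(v)\le(1+\eta/2)\|v\|\quad(v\in\mathbf R^3). \tag{9}$$

In the grid model, we take the $\ell_1$ norm, $A=I$ and $\varphi(v)=v_1+v_2+v_3$. We extend the cluster of each origin from $p(s)$ in the direction $-e_3$, down to height $-\tau^*$. We extend that of each destination from $p(t)$ in the direction $e_3$, up to height $\tau^*$. These segments correspond to waiting before time 0 or after time $\tau^*$, so the clusters remain disjoint. Their ends become the new points $p(s)$ and $p(t)$. They lie on opposite faces of the cube $[0,2\tau^*]^2\times[-\tau^*,\tau^*]$, which contains the layout.

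In the ray model, we take the Euclidean norm and a fixed integer $\nu\ge7$ with $\nu^2-1\ge4/\eta$. We set

$$Ae_1=(2\nu,0,\nu^2-1),\quad Ae_2=(0,2\nu,\nu^2-1),\quad Ae_3=(-2\nu,0,\nu^2-1),\quad \varphi(v)=\frac{\nu^2+1}{\nu^2-1}\,v_3 .$$

The three vectors have length $\nu^2+1$, so (9) holds. By property 3 of Lemma 7, $A$ sends the points $p(s)$ to height 0 and the points $p(t)$ to height $(\nu^2-1)\tau^*$. The image of the layout has horizontal extent at most $6\nu\tau^*\le(\nu^2-1)\tau^*$. It therefore again fits in a cube with the stations on opposite faces.

*2. The medium.* Let $g$ and $r$ be even integers, to be chosen below. We apply the map $rA$ to the layout and continue to write $p(s)$ and $p(t)$ for the stations. From the middle of the link of each arc $a$, we remove an open segment of length $gw_a$.

The *body* $B_v$ consists of the image of $C_v$ and of the remaining pieces of links attached to it. It is a union of at most $\beta=O(q)$ segments, each parallel to some $Ae_i$.

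In the grid model, the edges contained in bodies have weight 1. In the ray model, the closed cells that meet a body have slowness 1. Everything else has the value $1+\eta$. Every fast point is then within distance $\rho$ of a body, where $\rho=0$ in the grid model and $\rho=2$ in the ray model.

We claim that there is a constant $\theta>0$, depending only on $A$, such that

$$\text{two points of different bodies either lie on the same link or are at distance at least }\theta r. \tag{10}$$

Before $rA$ is applied, the two points lie on lattice half-edges issuing from two different vertices. If their $\ell_\infty$ distance is less than $1/2$, these half-edges must be the two halves of one edge. This edge joins two clusters and is therefore a link. The claim follows because $A$ is invertible.

We take $g$ and $r$ to be the least even integers with

$$\eta g\ge320\,\beta U,\qquad r\ge4gM,\qquad \theta r\ge 2gU. \tag{11}$$

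The second inequality ensures that the removed segments fit in their links.

*3. The travel times.* We shall prove that

$$\eta g\,\mathrm{cost}_w(s,t)-16\rho\beta U\ \le\ \mathrm{time}(s,t)-\varphi\bigl(p(t)-p(s)\bigr)\ \le\ \eta g\,\mathrm{cost}_w(s,t). \tag{12}$$

For the upper bound, follow the image of a shortest directed path of $G$. By (9), its length is $\varphi(p(t)-p(s))$. It is slow only on removed segments, whose total length is $g\,\mathrm{cost}_w(s,t)$.

For the lower bound, consider any admissible curve from $p(s)$ to $p(t)$. Call the closed $\rho$-neighbourhood of a segment of a body its *tube*. Start with a segment $S_1$ of $B_s$ that contains $p(s)$. Given $S_i$, go to the last moment at which the curve is in its tube. If the curve has not ended, let $S_{i+1}$ be a segment whose tube is visited after this moment, with the infimum of these later visiting times as small as possible.

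This produces distinct segments $S_1,\dots,S_\ell$. Between leaving one tube and reaching the next, the curve is in the slow phase. The last segment belongs to $B_t$, by (10) and because $\theta r>\rho$.

Choose points $x_i,y_i\in S_i$ within distance $\rho$ of the points at which the curve reaches and leaves the tube of $S_i$, with $x_1=p(s)$. The time spent on the curve is at least

$$\sum_{i=1}^{\ell}\bigl(\|y_i-x_i\|-2\rho\bigr)+(1+\eta)\sum_{i=1}^{\ell-1}\bigl(\|x_{i+1}-y_i\|-2\rho\bigr).$$

By (9), we have $\|y_i-x_i\|\ge\varphi(y_i-x_i)$ and $\varphi(p(t)-y_\ell)\le2\rho$. The time therefore exceeds $\varphi(p(t)-p(s))$ by at least

$$\sum_{i=1}^{\ell-1}E_i-8\rho\ell,\qquad\text{where}\quad E_i=(1+\eta)\|x_{i+1}-y_i\|-\varphi(x_{i+1}-y_i)\ \ge\ \frac\eta2\|x_{i+1}-y_i\|. \tag{13}$$

Call $i$ a *jump* if $S_i$ and $S_{i+1}$ belong to different bodies. We give a jump the price $P_i=w_a$ if $y_i$ and $x_{i+1}$ both lie on the link of an arc $a$, and the price $P_i=U$ otherwise.

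In the first case, the two points are separated by the removed segment, and $|\varphi|$ equals the norm along the link. Hence $E_i\ge\eta gw_a$. In the second case, (10) and (11) give $E_i\ge\eta\theta r/2\ge\eta gU$. Thus $E_i\ge\eta gP_i$ for every jump.

Moreover, $\sum P_i\ge\mathrm{cost}_w(s,t)$. Indeed, either some jump has price $U$, or the jumps describe a walk from $s$ to $t$ in $G$ with the directions ignored, and Theorem 3 applies.

Let $h\ge1$ be the number of jumps. The segments $S_i$ are distinct and belong to at most $h+1$ bodies, so $\ell\le2\beta h\le2\beta\sum P_i$. The first expression in (13) is thus at least

$$(\eta g-16\rho\beta)\sum P_i\ \ge\ (\eta g-16\rho\beta)\,\mathrm{cost}_w(s,t)\ \ge\ \eta g\,\mathrm{cost}_w(s,t)-16\rho\beta U,$$

which proves (12).

*4. The parameters.* Set

$$\gamma=\eta g,\qquad c_0(s,t)=\varphi\bigl(p(t)-p(s)\bigr)+\gamma\,\mathrm{cost}_{\bar w}(s,t).$$

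These numbers and the positions of the stations do not depend on $z$. Relations (7) and (8) follow from (3), (11) and (12).

By (6), we have $g=O(q^4)$, $r=O(q^7)$, $W=O(q\sqrt n)$ and $\tau^*=O(q^2\sqrt n)$. The side of the cube therefore satisfies

$$\sqrt n\le L=O(r\tau^*)=O(n^{1/2+9/d}).$$

For a sufficiently large constant $d$ and all large $k$, this gives $n\ge L^{2-\varepsilon}$ and $\gamma\le L^\varepsilon$. The last two assertions of the theorem follow from the counting argument of Proposition 1(a) and from Lemma 2(a), since $1/3+1/10<1/2$. □

In the grid model, Lemma 2(b) also applies, so that no efficient algorithm finds any weights on the grid that fit 51% of the data (for $\varepsilon<1/2$). In the ray model, the proof of (8) uses only that the slowness lies in $[1,1+\eta]$, equals 1 on the bodies, and equals $1+\eta$ outside the tubes. The medium may therefore also be taken smooth.

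## 4 An algorithm for planar networks

We now show that the behaviour of Theorem 6 cannot occur in a planar network. No cryptographic assumption is needed here.

Let the network be planar and directed, with $m\ge2$ arcs and at most $n$ origins and $n$ destinations, placed anywhere. Pairs are drawn from an arbitrary distribution. For the pairs that can be drawn, we assume that the cost lies in $[1,R]$ and that the bounds (1) satisfy $u\le(1+\varepsilon)l$, where $0<\varepsilon\le1$. The algorithm uses only the observations and the numbers $m$, $R$ and $\varepsilon$.

### 4.1 Representing costs by inner products

We use the following result of Thorup [21, Section 3]. For every $\alpha>0$, there is a family of directed paths, and for each node $v$ there are two sets $\mathrm{Out}(v)$ and $\mathrm{In}(v)$ of $O(\varepsilon^{-1}\log m)$ pairs $(Q,a)$, where $Q$ is in the family and $a$ is a node of $Q$, with this property. Whenever $\mathrm{cost}_w(s,t)\le\alpha$, there are $(Q,a)\in\mathrm{Out}(s)$ and $(Q,a')\in\mathrm{In}(t)$, with $a$ not after $a'$ on $Q$, such that

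$$\mathrm{cost}_w(s,a)+w(Q[a,a'])+\mathrm{cost}_w(a',t)\le(1+\varepsilon/2)\,\alpha. \tag{14}$$

**Lemma 9** *For every $\alpha>0$, there are 0–1 vectors $x_s$ and $y_t$, each with at most $\kappa=O(\varepsilon^{-2}\log^2m)$ nonzero entries, such that $x_s^Ty_t\ge1$ if $\mathrm{cost}_w(s,t)\le\alpha$, and $x_s^Ty_t=0$ if $\mathrm{cost}_w(s,t)>(1+\varepsilon)\alpha$.*

**Proof.** Bisect each path $Q$ recursively at a middle node. Associate with $(Q,a)$ the $O(\log m)$ middle nodes of the pieces that contain $a$. The nodes so obtained from $\mathrm{Out}(s)$ are the *hubs* of the origin $s$, and those obtained from $\mathrm{In}(t)$ are the hubs of the destination $t$.

Index the coordinates by the pairs $(v,i)$, where $v$ is a node and $0\le i\le\lceil4/\varepsilon\rceil$. Set

- $x_s(v,i)=1$ if $v$ is a hub of $s$ and $\mathrm{cost}_w(s,v)\le i\varepsilon\alpha/2$;
- $y_t(v,i)=1$ if $v$ is a hub of $t$ and $\mathrm{cost}_w(v,t)\le(1+\varepsilon)\alpha-i\varepsilon\alpha/2$.

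All other entries are zero. A common nonzero coordinate implies that $\mathrm{cost}_w(s,t)\le(1+\varepsilon)\alpha$.

Conversely, let $\mathrm{cost}_w(s,t)\le\alpha$. In (14), the first middle node $v$ that falls in $Q[a,a']$ is a hub of both $s$ and $t$, and $\mathrm{cost}_w(s,v)+\mathrm{cost}_w(v,t)\le(1+\varepsilon/2)\alpha$. Both vectors then equal 1 at $(v,i)$ for $i=\lceil2\,\mathrm{cost}_w(s,v)/(\varepsilon\alpha)\rceil$. □

### 4.2 The algorithm

Let $\alpha_j=(1+\varepsilon)^j$, and let $J=O(1+\varepsilon^{-1}\log R)$ be the least integer with $\alpha_J\ge(1+\varepsilon)R$. We may assume that $\kappa\ge1$.

**Step 0: Observation**

Observe $K$ independent random pairs.

**Step 1: Fitting**

For $j=0,\dots,J$, find a matrix $X^j$ whose entries are inner products $x_s^Ty_t$ of real vectors of squared norm at most $2\kappa$, and which satisfies, for all observed pairs,

$$X^j_{st}\ge\tfrac34\ \text{ if }u(s,t)\le\alpha_j,\qquad X^j_{st}\le\tfrac14\ \text{ if }l(s,t)>(1+\varepsilon)\alpha_j .$$

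**Step 2: Prediction**

For a pair $(s,t)$, return the least $\alpha_j$ with $X^j_{st}>1/2$, or $\alpha_J$ if there is none.

### 4.3 Some properties of the algorithm

**Theorem 10** *There is an absolute constant $C$ such that the following holds under the hypotheses of this section. Let $0<\delta<1$ and*

$$K\ge C\,\delta^{-2}J^2\kappa^2\,(n+\log J).$$

*The algorithm runs in time polynomial in $K$ and in the length of the data. With probability at least $1-e^{-n}$ over the observations, its prediction for a random pair is within a factor $(1+\varepsilon)^2$ of the true cost with probability at least $1-\delta$.*

**Proof.** Step 1 is a semidefinite feasibility problem in the Gram matrix of the vectors. Add $I/2$ to the Gram matrix given by Lemma 9. Every symmetric matrix within Frobenius distance $1/4$ of the result is feasible. The feasible set is also bounded, so the ellipsoid method finds a solution in polynomial time.

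We next bound the Rademacher average of the admissible matrices, as in [20]. By Grothendieck's inequality, they lie in $4\kappa$ times the convex hull of the at most $4^n$ sign matrices of rank one. Their Rademacher average on any $K$ pairs is therefore $O(\kappa\sqrt{n/K})$.

Fix $j$. Define the loss of a matrix $X$ at $(s,t)$ to be $3-4X_{st}$ if $u(s,t)\le\alpha_j$, to be $4X_{st}-1$ if $l(s,t)>(1+\varepsilon)\alpha_j$, and to be 0 otherwise, always truncated to $[0,1]$. This loss is 4-Lipschitz in $X_{st}$, and $X^j$ has zero loss on the observations.

For such a loss, with probability $1-\zeta$, the expected loss of every admissible matrix exceeds its observed average by at most a constant times the Rademacher average, plus $O(\sqrt{\log(1/\zeta)/K})$; see [3]. Take $\zeta=e^{-n}/(J+1)$ and sum over $j$. If $C$ is large enough, then with probability at least $1-e^{-n}$ the expected losses of $X^0,\dots,X^J$ add up to at most $\delta$.

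Outside a set of pairs of probability at most $\delta$, all these losses are then less than 1. For such a pair, $X^j_{st}>1/2$ whenever $u\le\alpha_j$, and $X^j_{st}<1/2$ whenever $l>(1+\varepsilon)\alpha_j$. Since $u\le(1+\varepsilon)R\le\alpha_J$, some index is accepted in Step 2. Let $j$ be the least one. Then $l\le(1+\varepsilon)\alpha_j$, and so

$$\mathrm{cost}_w(s,t)\le u\le(1+\varepsilon)^2\alpha_j .$$

If $j>0$, the index $j-1$ was rejected, so $u>\alpha_{j-1}$ and $\mathrm{cost}_w(s,t)\ge l>\alpha_j/(1+\varepsilon)^2$. If $j=0$, then $\mathrm{cost}_w(s,t)\ge1=\alpha_0$. □

## 5 Conclusions and perspectives

Under Assumption A, abundant data do not make the inverse shortest paths problem tractable when the paths are unknown. In a sparse network, the number of observations needed rises from $n^{1+\varepsilon}$ to the order of $n^2$ when computing time is limited to a polynomial. In a three-dimensional medium of arbitrarily small contrast, it rises from $L^3$ to $L^{4-\varepsilon}$. Planar networks allow approximate prediction from nearly linear data, although our algorithm for them does not produce arc weights.

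The hard media that we constructed have fine and deliberate structure, and we make no claim that natural media resemble them. The theorems show that a guarantee for three-dimensional tomography must use more than the number of cells and a bound on the contrast. It would be useful to know the weakest regularity condition that suffices. Two further questions remain open: whether travel times in planar networks can be predicted exactly from nearly linear data, and how many observations are needed in a general sparse network when every node, including the interior ones, is equally likely to be sampled.
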